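# One Set Index Is Not Enough: Limits and Universality of Equivariant Networks over Super-Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening-based Subgraph GNNs keep their features in a tensor indexed by a set of nodes and a node, and all linear equivariant layers on this tensor are known. We ask whether deep networks built from these layers are universal, and show that they are not. There are non-isomorphic bags of $O(n)$ bounded-size super-nodes that no such network separates, even if it stores all $2^n$ subsets and carries $\Omega(n)$ node indices.

This is one case of a doubling barrier. For inputs indexed by partitions into $Q$ parts, we construct pairs that defeat hidden tensors with $2Q-1$ parts and linearly many node indices, yet are separated with $2Q$ parts and constantly many. Hence $k$ set indices never suffice for inputs with $k$ set indices. We complement this by showing that 59 set indices suffice for set functions, whatever the value of $n$.

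## 1 Introduction

The CS-GNN framework of Bar-Shalom, Eitan, Frasca and Maron [1] processes a graph together with a bag of *super-nodes*, which are subsets of its nodes. Its features form a tensor $\mathcal X(S,v)$ indexed by a subset $S$ and a node $v$. The authors determine all affine maps on this tensor that commute with node permutations. For efficiency, their model keeps only a few of these maps, and only the rows $S$ in the bag.

Suppose both restrictions are lifted. *Can the resulting networks approximate every invariant function of a graph and its bag?* One might expect so. The usual obstructions to universality are systems of parity equations [2], and a single subset can hold an assignment to all their variables. Moreover, on plain graphs a positive answer follows from the reconstruction conjecture (Proposition 4.3).

**Our approach.** We build parity variables that a subset can read one at a time but not together. They are sign characters of a small permutation group whose product vanishes from the hidden representation. We arrange them in equations so that any attempt to combine all the equations must pass through this product. For the positive result, we show that fixing twelve subsets reduces the symmetry group of any set function to an iterated wreath product of symmetric groups.

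**Contributions.** We prove (1) that the complete equivariant basis of [1] is not universal, already on 16 nodes; (2) a doubling barrier for all inputs indexed by partitions, with an exact transition on the hard instances; and (3) that a number of set indices independent of $n$ restores universality.

## 2 Related work

**Universality of equivariant networks.** A hidden layer with a regular orbit gives universality [3]. In our setting this takes $\lceil\log_2 n\rceil$ set indices or about $n$ node indices. General tools for separation power appear in [4]. The lower bounds of [2, 5] concern node indices, and [5] exploits the fact that low-order tensors miss the sign of a permutation. Our degree argument adapts the method used for Tseitin formulas in polynomial calculus [6]. Our smallest example has the sign pattern of the Popescu–Rohrlich box [7].

**Reconstruction and isomorphism.** The link between GNNs and reconstruction is due to [8]. Hypergraphs need not be determined by their vertex-deleted substructures [9], but our networks can do much more than delete vertices. Luks [10] decides hypergraph isomorphism in time $2^{O(n)}$ by computing with cosets over subcubes. We borrow his recursion over subcubes and replace the coset computations by equivariant operations.

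**Symmetry breaking.** Colorings with small or structured stabilizers are studied in [11–14]. From this literature we take the device of using inequivalent colorings of a block as colors for the next level. We also use Babai's distinction between affected and unaffected orbits [15], and Bochert's classical commutator trick.

## 3 Preliminaries

**Notation.** A *$T$-partition* is a map $x:[n]\to[T]$, whose values we call colors. Its *support* is the set of nodes with color other than $T$. A subset is a 2-partition, and a $k$-tuple of subsets is a $2^k$-partition. The group $S_n$ acts on
$$\Omega_{T,\ell}=[T]^{[n]}\times[n]^\ell .$$
The tensor of [1] is indexed by $\Omega_{2,1}$. A *$Q$-bag* is a set $\mathcal B$ of $Q$-partitions, given by its indicator tensor. Thus a 2-bag is a bag of super-nodes, which may overlap, as [1] permits. Graphs may have node features.

**Networks.** A *$(T,\ell)$-network* has hidden tensors indexed by $\Omega_{T,\ell}$, with any depth and any number of channels. It alternates equivariant affine maps with pointwise ReLU MLPs, and ends with an invariant affine map and an MLP. Tensors with fewer indices are included by broadcasting. A class of networks is *universal* if it approximates every continuous invariant function uniformly on compact sets.

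**Extended networks.** Our lower bounds hold for a larger class. For a fixed graph $G$, an *extended* $(T,\ell)$-network may also use bilinear layers and arbitrary pointwise functions, and its layers need only be equivariant under $\operatorname{Aut}(G)$. For $(T,\ell)=(2,1)$ this includes CS-GNN with any of its four marking strategies and any of its basis elements (Lemma A.1).

## 4 Universality over super-nodes

**Overview.** We first give the barrier, then explain why it involves the bag, and finally show how to overcome it. Proofs are in the appendix.

### 4.1 The doubling barrier

**Theorem 4.1 (Doubling barrier).** For every $Q\ge2$ there are $c>0$ and $r$ such that the following holds for all large $n$. There are a graph $G$ on $[n]$ of degree at most $r$ and two $Q$-bags $\mathcal B,\mathcal B'$, each with at most $rn$ members of support size at most $r$, such that:

1. no extended $(2Q-1,\lfloor cn\rfloor)$-network separates $(G,\mathcal B)$ from $(G,\mathcal B')$;
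2. some $(2Q,r)$-network separates them. In particular, they are not isomorphic.

For $Q=2$, networks on $\mathcal X(S,v)$ therefore fail on bags of linear size, and so do networks indexed by all partitions into three clusters. For $Q=2^k$, networks with $k$ set indices are not universal on their own feature space, and $cn$ node indices cannot replace one more set index.

The failure also occurs at small sizes.

**Proposition 4.2 (Small examples).** For every $\ell\ge0$ there is a graph on $8(\ell+1)$ nodes with two non-isomorphic bags of super-nodes that no extended $(2,\ell)$-network separates.

### 4.2 Plain graphs

The reconstruction conjecture states that a graph on at least three nodes is determined by the multiset of its vertex-deleted subgraphs.

**Proposition 4.3.** If the reconstruction conjecture holds, then $(2,0)$-networks separate all non-isomorphic graphs without features.

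So an analogue of Theorem 4.1 for plain graphs would refute that conjecture.

### 4.3 Boundedly many set indices suffice

**Theorem 4.4 (Universality).** For every $n$, networks with 59 set indices, that is, $(2^{59},0)$-networks, are universal on vector-valued functions on $\mathcal P([n])$. For inputs with $j$ indices, each a set or a node, $59j$ set indices suffice.

The first statement covers a graph with a bag, since the graph can be stored on the subsets of size at most two. The proof rests on the following fact, stated formally as Proposition B.4.

**Proposition 4.5 (Informal).** Every set function has twelve subsets whose joint stabilizer in its automorphism group is built from symmetric groups by direct and wreath products.

## 5 Conclusions

The complete equivariant basis on $\mathcal X(S,v)$ does not give a universal model, and the missing resource is set indices. On our hard instances a second set index achieves what $cn$ node indices cannot, and a bounded number of set indices handles every input.

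**Limitations.** With boundedly many node indices, the least number of set indices that is universal for set functions lies between 2 and 59, and we do not determine it. Whether one set index suffices for plain graphs remains open without the reconstruction conjecture. The networks of Theorem 4.4 are far too large for practical use. That theorem, unlike the lower bounds, depends on the classification of finite simple groups through [11, 12].

# Appendix

Appendix A proves the results of Sections 4.1 and 4.2. Appendix B proves the statement on stabilizers, and Appendix C uses it to prove Theorem 4.4.

## A Proofs of Sections 4.1 and 4.2

**Lemma A.1.** On finitely many bags over a fixed graph $G$, any CS-GNN agrees with an extended $(2,1)$-network.

*Proof.* Regard the markings as functions on all indices $(S,v)$, and the adjacencies and edge features as functions on all pairs of indices. These are $\operatorname{Aut}(G)$-invariant and do not depend on the bag, which enters only as a mask. Only finitely many feature values occur. Encode them one-hot and apply the mask, both pointwise. An equivariant linear map then counts the neighbors having each value and each edge feature, and any aggregation is a pointwise function of these counts. Pooling is handled in the same way. ∎

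### A.1 Gadgets and wirings

**Definition A.2.** An *$(m,Q,T)$-gadget* is a graph $X$ with a surjective homomorphism $(\chi_1,\dots,\chi_m)$ from $W=\operatorname{Aut}(X)$ to $\{\pm1\}^m$, such that:

- **(G1)** there are $Q$-partitions $x_1,\dots,x_m$ of $X$, in distinct $W$-orbits, such that the stabilizer of $x_j$ lies in $\ker\chi_j$;
- **(G2)** every $T$-partition of $X$ is fixed by some $w\in W$ with $\chi_1(w)\cdots\chi_m(w)=-1$.

**Lemma A.3.** There is a $(2,2,2)$-gadget on four nodes. For each $Q\ge2$ there is a $(3,Q,2Q-1)$-gadget that has a $2Q$-partition with trivial stabilizer.

*Proof.* We start with the second gadget. Let $M=\binom{2Q-1}{Q}$. This number counts both the $Q$-subsets of $[2Q-1]$ and the multisets of size $Q$ over $[Q]$.

Let $X$ consist of two disjoint *halves*, each a complete $M$-partite graph whose parts, called *cells*, have size $Q$. Its nodes are triples $(h,i,p)\in[2]\times[M]\times[Q]$, and its automorphisms are the maps $(h,i,p)\mapsto(\pi h,\rho_h i,\tau_{h,i}p)$. Put
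$$\chi_1=\prod_{h,i}\operatorname{sgn}\tau_{h,i},\qquad \chi_2=\operatorname{sgn}\rho_1\operatorname{sgn}\rho_2,\qquad \chi_3=\operatorname{sgn}\pi .$$

For (G1), let $x_1(h,i,p)=p$ and $x_3(h,i,p)=h$. Let $x_2$ color cell $i$ of each half with the $i$-th multiset. Fixing $x_1$, $x_2$ or $x_3$ forces all the $\tau$, both $\rho$, or $\pi$, respectively, to be trivial.

For (G2), take a $(2Q-1)$-partition.

- If a cell repeats a color, transpose two such nodes. The signs $(\chi_1,\chi_2,\chi_3)$ are $(-,+,+)$.
- Otherwise, if two cells of one half have the same color set, exchange them by the color-preserving involution. Its two components are mutually inverse, so the signs are $(+,-,+)$.
- Otherwise, each half contains every $Q$-subset of colors exactly once. Exchange the halves by the color-preserving involution. The signs are $(+,+,-)$.

For a trivial stabilizer, color the cells of one half with all the $Q$-subsets of $\{1,\dots,2Q-1\}$, and those of the other half with all the $Q$-subsets of $\{2,\dots,2Q\}$.

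The first gadget consists of two disjoint edges, with automorphisms $(h,p)\mapsto(\pi h,\tau_hp)$. Take $\chi_1=\operatorname{sgn}\tau_1\operatorname{sgn}\tau_2$, $\chi_2=\operatorname{sgn}\pi$, $x_1=p$ and $x_2=h$. Under a 2-partition, either some edge is monochromatic and can be reversed, or the two edges can be exchanged by a color-preserving involution. This gives (G2). ∎

**Definition A.4.** An *$(m,\ell)$-wiring* consists of a set $I$, an integer $d\ge1$ with $|I|>2d$, and a list $\mu_1,\dots,\mu_K$. Each $\mu_k$ is an $m$-tuple of disjoint pairs from $I$. A set $U\subseteq I$ *cuts* a pair if it contains exactly one of its elements. We require that whenever $d<|U|\le2d$, the set $U$ cuts all $m$ pairs of $\mu_k$ for more than $\ell$ values of $k$.

**Lemma A.5.** For every $\ell$ there is a $(2,\ell)$-wiring with $K=2(\ell+1)$. For every $m$ there is $R$ such that for all $\ell\ge1$ there is an $(m,\ell)$-wiring with $|I|=12m\ell$ and $K=R\ell$, in which each element lies in at most $R$ pairs.

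*Proof.* For the first claim, take $I=[4]$ and $d=1$, and repeat each of $(\{1,2\},\{3,4\})$ and $(\{2,3\},\{4,1\})$ exactly $\ell+1$ times.

For the second, put $d=4m\ell$, $p=6^{-2m}$ and $R=96m/p$. In each of $R$ independent rounds, draw $2m\ell$ elements of $I$ uniformly without replacement, and group them in order into $\ell$ tuples.

Fix $U$ with $d<|U|\le2d$. Both $U$ and its complement have at least $4m\ell$ elements, so each draw lands on a prescribed side with conditional probability at least $1/6$. Hence the number of fully cut tuples dominates a binomial variable with parameters $R\ell$ and $p$. By Chernoff's bound, it is at most $48m\ell$ with probability at most $e^{-12m\ell}$. A union bound over the at most $2^{12m\ell}$ sets $U$ finishes the proof. ∎

### A.2 Indistinguishable bags

**Lemma A.6.** Take an $(m,Q,T)$-gadget $X$ and an $(m,\ell)$-wiring. Let $G$ consist of copies $X_1,\dots,X_K$ of $X$, with node features naming the copy. Then $G$ has two non-isomorphic $Q$-bags that no extended $(T,\ell)$-network separates.

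*Proof.* Write $\Gamma=\operatorname{Aut}(G)=W^K$.

**Step 1: The bags.** View the pairs of the wiring as the edges of a multigraph on $I$. A union of components cuts no pair, so its size is not in $(d,2d]$. If every component had size at most $d$, adding components one at a time would reach this interval. So some component $I_0$ has $|I_0|>2d$.

By (G1), the rule $\varphi_j(wx_j)=\chi_j(w)$ is well defined on the orbit of $x_j$. Extend $\varphi_j$ by zero. For $i\in I_0$, let $J(i)$ be the set of $(k,j)$ such that $i$ lies in the $j$-th pair of $\mu_k$. Each $k$ occurs at most once in $J(i)$. Let $V_i$ be the union of the corresponding copies $X_k$, and put
$$\psi_i(g)=\prod_{(k,j)\in J(i)}\chi_j(g_k),\qquad \Phi_i(x)=\mathbf 1[\operatorname{supp}x\subseteq V_i]\prod_{(k,j)\in J(i)}\varphi_j(x|_{X_k}).$$
Then $\Phi_i(gx)=\psi_i(g)\Phi_i(x)$ for $g\in\Gamma$.

The $x_j$ are non-constant and inequivalent, so any $x$ with $\Phi_i(x)\neq0$ determines $J(i)$. The sets $J(i)$ are distinct, because $J(i)=J(i')$ would make $\{i,i'\}$ a component. Hence no $x$ has two nonzero values $\Phi_i(x)$. For $s\in\{\pm1\}^{I_0}$ define
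$$\mathcal B_s=\bigcup_{i\in I_0}\{x:\Phi_i(x)=s_i\}.$$
Its indicator is $\frac12\sum_i(\Phi_i^2+s_i\Phi_i)$, which is affine in $s$. Moreover $g\mathcal B_s=\mathcal B_{\psi(g)s}$, with the product taken coordinatewise.

For $U\subseteq I_0$, the character $\psi_U=\prod_{i\in U}\psi_i$ is the product of $\chi_j(g_k)$ over the pairs cut by $U$. It is therefore trivial exactly when $U=\emptyset$ or $U=I_0$. In particular, $\prod_i s_i$ is an isomorphism invariant. Let $\mathcal B=\mathcal B_{\mathbf 1}$, and let $\mathcal B'=\mathcal B_s$ for any $s$ with product $-1$.

**Step 2: A gap in the degrees.** A hidden channel defines a map $h$ from sign vectors to $\mathbb R^{\Omega_{T,\ell}}$ with $h(\psi(g)s)=g\,h(s)$. Expand
$$h(s)=\sum_{U\subseteq I_0}\hat h_U\prod_{i\in U}s_i .$$
Comparing coefficients gives $g\hat h_U=\psi_U(g)\hat h_U$.

Suppose $d<|U|\le2d$, and fix an index $\omega=(x,v_1,\dots,v_\ell)$. More than $\ell$ tuples $\mu_k$ are fully cut by $U$, so for one of them $X_k$ contains none of $v_1,\dots,v_\ell$. By (G2), some $g\in\Gamma$ supported on $X_k$ fixes $\omega$ and has $\psi_U(g)=-1$. Thus $\hat h_U(\omega)=0$. Consequently, *an equivariant map $h$ of degree at most $2d$ has degree at most $d$*.

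**Step 3: Induction over layers.** The input has degree at most $1\le d$. Affine layers do not raise the degree. A bilinear layer or pointwise product of channels of degree at most $d$ has degree at most $2d$, hence at most $d$ by Step 2. A pointwise function agrees with a polynomial on the finitely many values that occur, so it is a composition of such operations.

Thus all channels have degree at most $d$. An invariant affine readout has nonzero coefficients only where $\psi_U$ is trivial. Since $|I_0|>d$, it is constant in $s$. ∎

*Proof of Proposition 4.2.* Apply Lemma A.6 to the first gadget and the first wiring. ∎

*Proof of Theorem 4.1.* Use the second gadget and the second wiring, with $m=3$ and $\ell=\lfloor n/(R|X|)\rfloor$. Pad to $n$ nodes with isolated nodes carrying distinct new features, which leaves $\Gamma$ and the proof of Lemma A.6 unchanged. Each $V_i$ has at most $R|X|$ nodes and $|I_0|\le n$. This gives the size bounds and Item 1.

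For Item 2, let $z$ be a $2Q$-partition that has trivial stabilizer on every copy. Restrict a bag to $V_i$ by keeping the members supported there. Consider the following property of $\mathcal B_s$:

> There is a $2Q$-partition $x$ such that, for every $i\in I_0$, the restrictions of $(G,\mathcal B_{\mathbf 1},z)$ and $(G,\mathcal B_s,x)$ to $V_i$ are isomorphic.

It holds for $s=\mathbf 1$. If it holds for $s$, the local isomorphisms agree on shared copies, because $z$ has trivial stabilizer there. They combine into some $g\in\Gamma$ with $g\mathcal B_{\mathbf 1}=\mathcal B_s$. So the property fails for $\mathcal B'$.

The test for each $i$ quantifies over $|V_i|$ nodes and checks a Boolean combination of their equalities, their colors under $x$, and input entries addressed by them. Each such quantity is an equivariant affine function of the input. Boolean operations are pointwise MLPs, and an existential quantifier is a sum followed by $\min(1,\cdot)$. Hence a $(2Q,R|X|)$-network decides the property. ∎

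*Proof of Proposition 4.3.* Use one channel for each isomorphism type of graph, indicating the type of $G[S]$. For $|S|\le2$ these channels are read from the input. For larger $S$, the equivariant map $h\mapsto\sum_{v\in S}h(S\setminus\{v\})$ counts the types of the vertex-deleted subgraphs. Under the conjecture, these counts determine the type of $G[S]$. Induct on $|S|$ and read the result at $S=[n]$. ∎

## B Stabilizers of set functions

We use one deep result ([11, Theorem 2] and [12, Lemma 1]; see also [13]): *a primitive permutation group of degree $t$ that does not contain $A_t$ has a coloring with at most four colors and trivial stabilizer.*

A *labeled graph* is a finite set with finitely many named symmetric relations, loops allowed. It is a special case of a set function.

**Nested pairs.** We recursively define groups $E\le W\le\operatorname{Sym}(U)$, called a *nested pair*, and a *nested graph* $\mathfrak B$ with $\operatorname{Aut}(\mathfrak B)=W$.

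- In the base case, $W=E=1$ and each point has its own loop label.
- Otherwise $U=U_0\sqcup([N]\times X)$ with $N\ge10$ and $X\ne\emptyset$. Given nested pairs $(W_0,E_0)$ on $U_0$ and $(W_1,E_1)$ on $X$, put
$$W=W_0\times(W_1\wr S_N),\qquad E=E_0\times(E_1\wr A_N).$$
The graph $\mathfrak B$ consists of $\mathfrak B_0$, a copy of $\mathfrak B_1$ on each *column* $\{i\}\times X$ with labels disjoint from those of $\mathfrak B_0$, and a new relation $\sim$ meaning "in the same column".

The index $|W:E|$ is always a power of two.

### B.1 Splits

Put $r_b=\max(3,\lceil\sqrt{2b}\,\rceil)$. A *split* is a set $O$, partitioned into at least two blocks of equal size $b$, with a label $\lambda(P)\in[r_b]^2$ for each block $P$. A family of splits is *laminar* if, for any two of them, the sets are disjoint or one lies in a block of the other.

For $x:U\to\mathbb Z^2$, write $x(P)$ for its sum over $P$. We say that $x$ *obeys* the split if, for $i=1,2$,
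$$\lambda_i(P)<\lambda_i(P')\ \Longrightarrow\ x_i(P)<x_i(P').$$
If $g$ permutes the blocks and carries one obeying map to another, then $g$ preserves $\lambda$. Indeed, for both maps, the blocks with $\lambda_i\le a$ are a fixed number of blocks whose sums are strictly smaller than the rest.

**Lemma B.1.** Every laminar family is obeyed by some $x:U\to\{-11,\dots,11\}^2$.

*Proof.* Treat the two coordinates separately. Each split contributes $2(\lambda(P)-\bar\lambda)/b$ to every point of its block $P$, where $\bar\lambda$ is its mean label. Let $w$ be the total.

For blocks $P,P'$ of one split, $w(P')-w(P)=2(\lambda(P')-\lambda(P))$. This holds because larger splits contribute a constant on $P\cup P'$, and smaller splits contribute zero in total. Block sizes at least double along a chain of splits, so
$$|w(v)|\le2\sum_{j\ge0}\frac{\max(2,\sqrt{2^{j+1}})}{2^j}=8+2\sqrt2<11 .$$
Order $U$ so that all blocks are intervals, and let the prefix sums of $x$ be the floors of those of $w$. Then $|x(P)-w(P)|<1$ for every interval $P$. This gives both the range of $x$ and the strict inequalities. ∎

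### B.2 Reduction to a nested pair

A subgroup $B\cong A_N$ with $N\ge10$ is *natural* if it acts on each nontrivial orbit as $A_N$ acts on $[N]$. It is *anchored* in $\Gamma\ge B$ if it lies in every normal subgroup of $\Gamma$ whose orbits are $B$-invariant. We will use the following fact.

> **(C)** If $B$ is natural and the orbits of a group $R$ are $B$-invariant, then so are those of $[B,R]$.

To see this, take distinct points $v,v',w$ in one $B$-orbit. Choose $b\in B$ with $bv=v'$ and $bw=w$, and $r\in R$ with $rw=v$. Then $brb^{-1}r^{-1}v=v'$.

**Lemma B.2.** For every $\Gamma\le\operatorname{Sym}(U)$ there are a nested pair $(W,E)$ and a laminar family $\mathcal L$ of splits, each contained in a $\Gamma$-orbit, such that:

- **(a)** $E\le\Gamma$, and $E$ is generated by natural subgroups anchored in $\Gamma$;
- **(b)** every $g\in\Gamma$ that carries a map obeying $\mathcal L$ to a map obeying $\mathcal L$ lies in $W$.

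*Proof.* We induct on $|U|+|\Gamma|$. The case $\Gamma=1$ is immediate.

**Case 1.** Suppose some orbit has a system of at least two blocks of size $b$, with a labeling by $[r_b]^2$ that only the kernel $K$ of the action on these blocks preserves. Apply induction to $K$ and add this split. The family stays laminar, since each $K$-orbit lies in a block or misses the new split. An element as in (b) preserves the labels, so it lies in $K$, and hence in $W$.

For (a), let $B$ be natural and anchored in $K$, and let $R\trianglelefteq\Gamma$ have $B$-invariant orbits. By (C), the group $R\cap K\ge[B,R]$ also has $B$-invariant orbits, so it contains $B$.

**Case 2.** Suppose Case 1 does not apply. On each nontrivial orbit, fix a block system with primitive action, with $t\ge2$ blocks of size $b$. Then $t>r_b^2\ge\max(9,2b)$, since otherwise an injective labeling exists. By the cited theorem, the action contains $A_t$. Let $\phi:\Gamma\to S_N$ be one of these actions with $N=t$ largest. All the block sizes are then below $N/2$.

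We use twice that a group whose orbits have size at most $b$ has composition factors of order at most $b!$.

**Step 1: Columns.** Call an orbit *affected* if $\phi$ is trivial on its pointwise stabilizer. For such an orbit, the kernel of its block action has a normal image under $\phi$. This image is a quotient of a group with orbits smaller than $N/2$, so it cannot contain $A_N$ and is trivial.

Thus $\phi$ factors through the block action. This forces $t=N$, and since $N\neq6$ the blocks can be numbered so that the two actions coincide. Let the *column* $U_i$ be the union of the $i$-th blocks of the affected orbits, and let $U_0$ be the rest of $U$.

The pointwise stabilizer of $U_0$ is an intersection of normal subgroups whose images contain $A_N$. It contains their iterated commutator, so its image contains $A_N$ too.

Let $\Gamma[I]$ be the subgroup supported on the columns in $I$. If $|I|\ge N/2$, then $\phi(\Gamma[I])\supseteq\operatorname{Alt}(I)$. Indeed, the elements that fix $U_0$ pointwise and map into $\operatorname{Alt}(I)$ act on the other columns with orbits smaller than $|I|$. The kernel of this action must therefore still map onto the simple group $\operatorname{Alt}(I)$.

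**Step 2: A natural subgroup.** Put $m=\lceil N/2\rceil$. Choose $g\in\Gamma[\{1,\dots,m\}]$ and $h\in\Gamma[\{m,\dots,N\}]$, both moving column $m$. Let $\tau$ exchange $u$ and $gu$ for all $u\in U_m$. It agrees with $g$ on the support of $h$, so
$$c=ghg^{-1}h^{-1}=\tau\cdot h\tau h^{-1}.$$
This is a product of disjoint 3-cycles on the sets $\{u,gu,hu\}$.

Renumber so that $c$ cycles columns $1,2,3$. For $j\ge3$, choose $k_j\in\Gamma[\{3,\dots,N\}]$ taking column 3 to column $j$, with $k_3=1$. Put $X=U_1$, and identify $u$, $cu$ and $k_jc^2u$ with $(1,u)$, $(2,u)$ and $(j,u)$. The conjugates $k_jck_j^{-1}$ generate a natural subgroup $A\cong A_N$ that acts only on the first coordinate.

**Step 3: Inside the columns.** Write $g(i,u)=(\phi(g)i,g_iu)$. Multiplying by elements of $A$ shows that every $g_i$ lies in
$$L=\{g_1:g\in\Gamma,\ \phi(g)1=1\}.$$
Apply induction to $L$ on $X$ to get $(W_1,E_1)$ and $\mathcal L_1$. We claim that $E_1$, acting on column 1 alone, lies in $\Gamma$. Consider
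$$R=\{g_1:g\in\Gamma[\{1,2,3\}],\ \phi(g)=1\}.$$
It has three properties.

- *$R$ is normal in $L$.* After multiplication by an element of $A$, any element of $L$ is induced by an element of $\Gamma$ that stabilizes each of the columns $1,2,3$.
- *$[R,R]$, acting on column 1 alone, lies in $\Gamma$.* Conjugate one of two given elements by $A$ onto columns $1,4,5$, and take the commutator.
- *$g_iR=g_jR$ for all $g,i,j$.* Multiplying by $A$ on both sides, we may assume that $i=1$, $j=2$ and $\phi(g)$ fixes $1,2,3$. Then $g^{-1}c^{-1}gc$ lies in $\Gamma[\{1,2,3\}]\cap\ker\phi$ and has first component $g_1^{-1}g_2$.

Hence $\Gamma$ permutes the sets $[N]\times P$, where $P$ ranges over the $R$-orbits. Each $L$-orbit has fewer than $N$ points. If one contained several $R$-orbits, we would obtain a system of fewer than $N$ blocks of size at least $N$, and Case 1 would apply.

So $R$ and $L$ have the same orbits. By anchoring, $R$ contains each natural subgroup $B$ in the generating family of $E_1$. Then $B=[B,B]\le[R,R]$, which proves the claim. Thus $E_1\wr A_N\le\Gamma$.

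**Step 4: Outside the columns.** Let $\Gamma^*=\{g\in\Gamma:\text{all }g_i\in W_1\}$, and let $\Gamma_0$ be its restriction to $U_0$. Apply induction to $\Gamma_0$ to get $(W_0,E_0)$ and $\mathcal L_0$.

Let $K$ be the subgroup of $\Gamma$ supported on $U_0$, and let $K'$ be the kernel of $\Gamma^*\to\Gamma_0$. The number $|\Gamma_0:K|\,|K'|=|\Gamma^*:K|$ divides $|W_1\wr S_N|$, and $K'\ge E_1\wr A_N$. So $K$ is a normal subgroup of $\Gamma_0$ of 2-power index. Since $E_0$ is generated by elements of order three, $E_0\le K$.

Define $(W,E)$ from $(W_0,E_0)$ and $(W_1,E_1)$. Then $E\le\Gamma$. Let $\mathcal L$ consist of $\mathcal L_0$ and a copy of $\mathcal L_1$ in each column. If $g$ is as in (b), induction first gives $g_i\in W_1$ for all $i$. Then $g\in\Gamma^*$, and induction gives $g|_{U_0}\in W_0$. This proves (b).

**Step 5: Anchoring.** The group $E$ is generated by the natural generators of $E_0$, those of $E_1$ on column 1, and $A$. Let $B$ be one of them, and let $H\trianglelefteq\Gamma$ have $B$-invariant orbits.

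- *$B\le E_0$.* By (C), the group $H\cap K\ge[B,H]$ has $B$-invariant orbits. It is normal in $\Gamma_0$, so it contains $B$.
- *$B\le E_1$.* The group $\{h_1:h\in H,\ \phi(h)1=1\}$ is normal in $L$ and has $B$-invariant orbits, so it contains $B$. For $b,b'\in B$, choose such an $h$ with $h_1=b'$. Then $[b,b']=[b,h]\in H$, and $B$ is perfect.
- *$B=A$.* Here $\phi(H)$ is nontrivial, so it contains $A_N$. Choose $h\in H$ taking columns $1,2,3$ to columns $5,6,7$, and let $c'\in A$ cycle columns $1,2,4$. The element $y=c\cdot hc^{-1}h^{-1}$ lies in $H$, and its second factor commutes with $c$ and $c'$. So $[y,c']=[c,c']$ is a nontrivial element of $H\cap A$. As $A$ is simple, $A\le H$. ∎

### B.3 Removing the signs

Let $\bar E$ be the group of permutations that map every subset of $U$ into its own $E$-orbit. Let $a(E)$ be the number of $E$-orbits on subsets.

**Lemma B.3.** For a nested pair on $U\ne\emptyset$, there are $3a(E)$ colorings $z:U\to[6]$, in distinct $W$-orbits, whose stabilizers in $W$ lie in $\bar E$.

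*Proof.* The base case is $6^{|U|}\ge3\cdot2^{|U|}$. Direct products are immediate, so assume $U_0=\emptyset$. Put $a=a(E_1)$, and order the $3a$ colorings of $X$ given by induction. Note that $\bar E_1^N\le\bar E$.

If $N>a$, every subset has $E_1$-equivalent traces on two columns. Hence $S_N\le\bar E$ and $a(E)=\binom{a+N-1}{N}$. Color the columns by non-decreasing sequences. The stabilizers lie in $\bar E_1\wr S_N\le\bar E$, and the number of sequences is $\binom{3a+N-1}{N}\ge3a(E)$.

If $N\le a$, then $a(E)\le2\binom{2a}{N}$. Use strictly increasing sequences. The stabilizers lie in $\bar E_1^N$, and the number of sequences is
$$\binom{3a}{N}\ge(3/2)^N\binom{2a}{N}\ge3a(E). \qquad ∎$$

**Proposition B.4.** For every set function $F$ on $U$, there are a nested graph $\mathfrak B$ on $U$ and a 12-tuple $\mathbf x$ of subsets with $\operatorname{Aut}(F,\mathbf x)=\operatorname{Aut}(\mathfrak B,\mathbf x)$.

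*Proof.* Assume $U\neq\emptyset$. Apply Lemma B.2 to $\Gamma=\operatorname{Aut}(F)$. Take $x$ from Lemma B.1 and $z$ from Lemma B.3. By (b), $\Gamma_{x,z}\le W_{x,z}$.

Since $E$ preserves $F$, so does $\bar E$. Therefore $W_{x,z}\le\bar E\le\Gamma$, and the two stabilizers are equal. The pair $(x,z)$ takes at most $23^2\cdot6<2^{12}$ values, so twelve subsets encode it. ∎

## C Proof of Theorem 4.4

We use formulas whose variables range over subsets of $[n]$, with nodes represented as singletons. The atoms are statements about the input, such as $f(S)=\alpha$, and arbitrary $S_n$-invariant conditions on the variables. Formulas are built by Boolean operations and quantifiers.

The *width* of a formula is the largest number of free variables in a subformula. On finitely many inputs, a $(2^k,0)$-network evaluates any formula of width $k$. It uses one channel per subformula, biases for invariant conditions, linear maps for reindexing, and clipped sums for quantifiers.

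**Step 1: Colored nested graphs.** For a nested graph $\mathfrak B$ with a coloring, there is a formula $\theta(D)$ of width 4 with the following property. Whenever the ambient labeled graph induces a copy of $\mathfrak B$ on $D$, the formula holds exactly when the colored versions are isomorphic.

In the base case, check the color of each labeled point. In the recursive case, first test $\{v\in D:v\not\sim v\}$ by induction. Then, for each isomorphism type $\tau$ of colored column occurring $m_\tau$ times in $\mathfrak B$, require that
$$\{v\in D:\ \exists C\,(C=\{w\in D:w\sim v\}\wedge\theta_\tau(C))\}$$
has $m_\tau|X|$ elements, where $X$ is a column. No subformula needs more than four free variables.

**Step 2: Transport.** Take $F,\mathfrak B,\mathbf x$ as in Proposition B.4, and suppose $(F',\mathbf X)\cong(F,\mathbf x)$. All isomorphisms carry $\mathfrak B$ to the same graph $\mathfrak B^{\mathbf X}$. Two facts follow.

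1. The isomorphisms $(F,\mathbf x)\to(F',\mathbf X)$ are exactly the isomorphisms $(\mathfrak B,\mathbf x)\to(\mathfrak B^{\mathbf X},\mathbf X)$.
2. A pair $(v,w)$ has a given label in $\mathfrak B^{\mathbf X}$ exactly when $(F',\mathbf X,v,w)\cong(F,\mathbf x,p,q)$ for some pair $(p,q)$ with that label in $\mathfrak B$.

Thus isomorphism tests with 14 marked subsets define $\mathfrak B^{\mathbf X}$. Below, $\mathbf y$ and $\mathbf Y$ are 14-tuples. Shorter tuples are padded by repetition, and marked subsets are intersected with the current domain.

**Step 3: Labeled graphs.** For every labeled graph $F$ on $U$ and every $\mathbf y$, we construct a formula $\iota_{F,\mathbf y}(D,\mathbf Y)$ of width 32. In any ambient labeled graph $H$, it expresses $(H[D],\mathbf Y)\cong(F,\mathbf y)$.

We induct on $|U|$. For $U=\emptyset$, use $D=\emptyset$. Otherwise fix $u\in U$, and take $(\mathfrak B,\mathbf x)$ for $F-u$. The formula asserts that there are $v\in D$, $D'=D\setminus\{v\}$ and $\mathbf X$ such that:

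- $v$ has the same loops and marks as $u$;
- $(H[D'],\mathbf X)\cong(F-u,\mathbf x)$;
- $\mathfrak B^{\mathbf X}$, colored by $\mathbf X$, $\mathbf Y$ and the labels on pairs with $v$, is isomorphic to $\mathfrak B$, colored by $\mathbf x$, $\mathbf y$ and the labels on pairs with $u$.

By Fact 1, this is correct. The second condition is available by induction. The third is the formula of Step 1, with its atoms defined by Fact 2 and induction. This substitution adds the parameters $D',v,\mathbf X,\mathbf Y$, giving width $4+2+12+14=32$. The inserted formulas keep their own width, and the outer conditions use at most 29 variables.

**Step 4: Set functions.** For disjoint $P,D\subseteq[n]$, let $f_{P,D}(S)=f(P\cup S)$ for $S\subseteq D$. For every set function $F$ on $U$ and every $\mathbf y$, we construct a formula $\kappa_{F,\mathbf y}(P,D,\mathbf Y)$ of width 59 expressing $(f_{P,D},\mathbf Y)\cong(F,\mathbf y)$.

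For $U=\emptyset$, use $D=\emptyset\wedge f(P)=F(\emptyset)$. Otherwise fix $u\in U$, and define $F_0(S)=F(S)$ and $F_1(S)=F(S\cup\{u\})$ on subsets of $U\setminus\{u\}$. Take $(\mathfrak B_i,\mathbf x_i)$ for $F_i$, with disjoint labels. The formula asserts that there are $v\in D$, $D'=D\setminus\{v\}$, $P'=P\cup\{v\}$, $\mathbf X_0$ and $\mathbf X_1$ such that:

- $v$ has the same marks as $u$;
- $(f_{P,D'},\mathbf X_0)\cong(F_0,\mathbf x_0)$ and $(f_{P',D'},\mathbf X_1)\cong(F_1,\mathbf x_1)$;
- on $D'$,
$$(\mathfrak B_0^{\mathbf X_0},\mathfrak B_1^{\mathbf X_1},\mathbf X_0,\mathbf X_1,\mathbf Y)\cong(\mathfrak B_0,\mathfrak B_1,\mathbf x_0,\mathbf x_1,\mathbf y).$$

By Fact 1, an isomorphism in the last condition preserves both $F_0$ and $F_1$, so it extends by $u\mapsto v$. Conversely, any isomorphism of $(F,\mathbf y)$ with $(f_{P,D},\mathbf Y)$ supplies the required witnesses.

The second condition is available by induction. The last is a formula from Step 3, with $\mathbf X_0,\mathbf X_1$ treated as loop labels and the other atoms defined by Fact 2 and induction. This adds the parameters $P,P',D',\mathbf X_0,\mathbf X_1$, giving width $32+3+24=59$. The outer conditions use at most 43 variables.

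**Step 5: Approximation.** Taking $P=\emptyset$ and $D=[n]$ shows that $(2^{59},0)$-networks separate any two non-isomorphic set functions. By Stone–Weierstrass, polynomials in network outputs are dense in the continuous invariant functions on any compact set. Finitely many networks can run in parallel, and the final MLP approximates the polynomial. This proves the first statement.

For the second statement, regard the input as a function of $(S_1,\dots,S_j)$, with nodes as singletons and value zero elsewhere. Define a set function on $[n]\times[j]$ whose value at $\bigcup_iS_i\times\{i\}$ records the input value and the $S_n$-orbit of $(S_1,\dots,S_j)$. Its values on sets of size at most two force every isomorphism to have the form $(v,i)\mapsto(\sigma v,i)$ with $\sigma\in S_n$. Apply Step 4 to this function, and replace each variable by $j$ subsets of $[n]$. The resulting formulas have width $59j$, and the same approximation argument applies. ∎
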